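\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\ve{\varepsilon}
\def\ox{\bar x}
\def\oy{\bar y}
\def\O{\Omega}
\def\R{\mathbb R}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\ilip}{ilip}
\DeclareMathOperator{\cl}{cl}

\title{Stability Criteria via Conic Contingent Coderivatives\\ Relative to Nonregular Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Mordukhovich, Wu and Yang characterized the Lipschitz-like property of a multifunction relative to a closed convex set in terms of its conic contingent coderivative. We determine exactly on which nearly radial subsets of a reflexive space their criterion remains true. This class requires no Clarke regularity, and it contains all finite unions of closed convex sets and all closed semialgebraic sets. The criterion holds for all multifunctions if and only if the set is quasiconvex at the reference point and satisfies a new angle condition, which we call nonacuteness. We also obtain sharp estimates of the exact Lipschitzian bound. For definable sets, nonacuteness reduces to an explicit condition on the angles between local branches. We verify it for complementarity, sparsity and rank constraints and for graphs of definable maximal monotone operators.

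\section{Introduction}\label{sec:intro}

This paper concerns the {\it Lipschitz-like property} of a set-valued mapping {\it relative to a set} $\O$. For the unconstrained property, the coderivative criterion is classical \cite{M06,RW}. For closed convex sets in finite dimensions, relative versions were obtained by Meng, Li, Yao and Yang \cite{MLYY} and by Thinh, Qin and Yao \cite{TQY}. Mordukhovich, Wu and Yang \cite{MWY22,MWY} treated closed convex sets in reflexive spaces. Their neighborhood and pointbased characterizations \cite[Theorems~3.4 and 4.5]{MWY} are our starting point, and the removal of convexity is among the problems raised at the end of that paper. The closest nonconvex results we know are those of Yao, Meng, Li and Yang \cite{YMLY} for smooth manifolds and of Shi and Chao \cite{SC}. The latter authors prove criteria for a class of nonconvex sets and give a counterexample to the known criteria outside that class.

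Many constraint sets in optimization are not even Clarke regular. Complementarity sets, sparse vectors and matrices of bounded rank are standard examples. On such sets a new phenomenon appears. If $\O$ consists of two rays forming an angle $\phi\in(0,\pi]$, then the criterion of \cite{MWY} is valid for all multifunctions when $\phi\ge\pi/2$ and fails when $\phi<\pi/2$; see Example~\ref{ex:rays}. All these sets are bi-Lipschitz images of a line. Thus regularity is not necessary for the criterion, and equivalence of the inner and ambient metrics is not sufficient.

Our main result, Theorem~\ref{main}, gives a {\it necessary and sufficient} condition on $\O$ within the class of {\it nearly radial} sets, studied in finite dimensions by Lewis and Pang \cite{LP}. The criterion of \cite{MWY}, with its coderivative unchanged, holds for all multifunctions if and only if $\O$ is {\it quasiconvex} and {\it nonacute} at the reference point. The theorem contains the convex results of \cite{MWY}. On quasiconvex nearly radial sets that are not nonacute, we show that the only missing requirement is lower semicontinuity of the mapping.

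The role of quasiconvexity in passing from infinitesimal to Lipschitz bounds is well known for functions on metric spaces; see \cite{DJ}. Our Ekeland argument in Lemma~\ref{calm} adapts \cite[Lemmas~3.2 and 3.3]{MWY}. On a nonregular set, that argument allows us to follow the values of a mapping {\it into} a singular point but not {\it out of} it. The new part of the paper identifies the condition under which the latter is possible. Its sufficiency is proved by a Baire category argument of the classical Denjoy type, which needs no stratification of $\O$.

Section~\ref{sec:pre} introduces the geometric notions. Sections~\ref{sec:nbhd} and \ref{sec:point} contain the neighborhood and pointbased characterizations. Section~\ref{sec:angle} expresses nonacuteness through angles and treats the examples, and Section~\ref{sec:conc} lists open questions.

\section{Nearly Radial Sets, Gates, and Preliminaries}\label{sec:pre}

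Throughout the paper, $X$ is a reflexive Banach space whose norm is Fr\'echet differentiable away from the origin, as in \cite{MWY}. Its duality mapping $J$, the derivative of $\frac12\|\cdot\|^2$, is then norm continuous. Unless stated otherwise, $Y$ is an arbitrary Banach space, and $X\times Y$ carries the norm $(\|x\|^2+\|y\|^2)^{1/2}$. We write $B(x,r)$ for closed balls, $d(y;A)$ for the distance to a set, and $T(x;A)$ for the contingent cone. Given a closed set $\O\subset X$, put $K(x):=J(T(x;\O))$.

We recall the constructions of \cite{MWY}. The {\it $\ve$-regular normal cone} to $A$ at $a\in A$ is
$$
\widehat N^c_\ve(a;A):=\Big\{x^*\;\Big|\;\limsup_{x\to a,\;x\in A}\frac{\langle x^*,x-a\rangle}{\|x-a\|}\le\ve\|x^*\|\Big\},
$$
and $\widehat N:=\widehat N^c_0$. Let $S\colon X\rightrightarrows Y$, let $G:=\gph S\cap(\O\times Y)$, and let $(\ox,\oy)\in G$. Consider sequences
\begin{equation}\label{seq}
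\ve_k\downarrow0,\quad G\ni(x_k,y_k)\to(\ox,\oy),\quad(x_k^*,-y_k^*)\in\widehat N^c_{\ve_k}\big((x_k,y_k);G\big),\quad x_k^*\in K(x_k).
\end{equation}
The {\it conic normal contingent coderivative} $\widetilde D^{c*}_\O S(\ox|\oy)(y^*)$ consists of the weak$^*$ limits of $x_k^*$ along such sequences with $y_k^*\rightharpoonup^*y^*$. The {\it mixed} one, $D^{c*}_\O S(\ox|\oy)(y^*)$, is obtained by requiring $y_k^*\to y^*$ in norm. The norm of either coderivative is the supremum of $\|x^*\|$ over its values at $\|y^*\|\le1$. The mapping $S$ is {\it partially sequentially normally compact} (PSNC) relative to $\O$ at $(\ox,\oy)$ if \eqref{seq}, $x_k^*\rightharpoonup^*0$ and $\|y_k^*\|\to0$ imply $\|x_k^*\|\to0$.

For $A\subset X$, the {\it inner distance} $d_A(x,u)\in[0,\infty]$ is the infimum of the lengths of paths in $A$ from $x$ to $u$. We call $\O$ {\it quasiconvex at} $\ox$ if
$$
q(\ox):=\limsup_{x,u\to\ox,\;x,u\in\O,\;x\ne u}\frac{d_\O(x,u)}{\|x-u\|}<\infty,
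$$
with $q(\ox):=1$ at isolated points.

\begin{definition}
The bound $\lip_\O S(\ox,\oy)$ is the infimum of $\kappa>0$ for which there are neighborhoods $V$ of $\ox$ and $W$ of $\oy$ such that
$$
d(y;S(u))\le\kappa\|x-u\|\quad\mbox{for all }x,u\in\O\cap V,\ y\in S(x)\cap W.
$$
If it is finite, $S$ is {\sc Lipschitz-like relative to} $\O$ around $(\ox,\oy)$. The {\sc inner bound} $\ilip_\O S(\ox,\oy)$ is defined in the same way with $d_\O(x,u)$ in place of $\|x-u\|$. We say that $S$ is {\sc lower semicontinuous around} $(\ox,\oy)$ if $d(y;S(u))\to0$ as $u\to x$ in $\O$, for every $(x,y)\in G$ near $(\ox,\oy)$.
\end{definition}

Clearly $\ilip_\O S\le\lip_\O S$, and $\lip_\O S\le q(\ox)\ilip_\O S$ if $q(\ox)<\infty$.

We use two standard tools. By {\it Ekeland's principle}, if $\psi$ is lower semicontinuous and bounded below on a complete metric space $(Z,d)$ and $\psi(z_0)<\infty$, then some $z$ satisfies $\psi(z)+d(z,z_0)\le\psi(z_0)$ and minimizes $\psi+d(\cdot,z)$. By the {\it fuzzy sum rule} \cite[Lemma~2.32]{M06}, if a convex Lipschitz function $\psi$ on an Asplund space has at $z$ a local minimum over a locally closed set $A$, then for each $\nu>0$ there are $z_1\in B(z,\nu)$ and $z_2\in A\cap B(z,\nu)$ such that $\partial\psi(z_1)+\widehat N(z_2;A)$ contains an element of norm at most $\nu$.

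For distinct $w,u\in\O$, put
$$
\theta(w,u):=\inf\Big\{\Big\|Jv-\frac{J(u-w)}{\|u-w\|}\Big\|\;\Big|\;v\in T(w;\O),\ \|v\|=1\Big\}.
$$

\begin{definition}
A closed set $\O$ is {\sc nearly radial} if, for each fixed $u\in\O$, we have $\theta(w,u)\to0$ as $w\to u$ in $\O\setminus\{u\}$.
\end{definition}

In Hilbert spaces this is the condition $d(u-w;T(w;\O))=o(\|u-w\|)$ of \cite{LP}. Every locally finite union of closed convex sets in $X$ is nearly radial, since $[w,u]\subset\O$ for $w\in\O$ near $u$. In $\R^n$, the class contains closed amenable sets and their finite unions \cite{LP}, as well as all closed definable sets; see Theorem~\ref{definable}.

The proof of the next lemma uses the dual description of length spaces, an idea found in Stollmann \cite{St}.

\begin{lemma}\label{inner}
If $\O$ is nearly radial and $u\in\O$, then $d_\O(x,u)=(1+o(1))\|x-u\|$ as $x\to u$ in $\O$.
\end{lemma}
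\begin{proof}
Let $\mathcal L$ consist of all $g\colon\O\to\R$ with $\limsup_{w'\to w}|g(w')-g(w)|/\|w'-w\|\le1$ at every $w\in\O$. Define the extended metric $\mu(x,w):=\sup_{g\in\mathcal L}|g(x)-g(w)|\ge\|x-w\|$.

Fix $\eta\in(0,1/3)$, and take $\rho>0$ with $\theta(w,u)<\eta$ for $0<\|w-u\|\le\rho$. Given $x\in\O\cap B(u,\rho)$ and $g\in\mathcal L$, put
$$
\psi(w):=\|w-u\|+(1-3\eta)|g(w)-g(x)|.
$$
Ekeland's principle gives $w\in\O$ with $\psi(w)\le\|x-u\|$ that minimizes $\psi+\eta\|\cdot-w\|$ on $\O$. If $w\ne u$, some unit $v\in T(w;\O)$ satisfies $\langle J(u-w),v\rangle>(1-\eta)\|u-w\|$. Along points of $\O$ tending to $w$ from the direction $v$, the function $\psi$ then decreases at a rate of at least $(1-\eta)-(1-3\eta)=2\eta$, a contradiction. Hence $w=u$, and so $(1-3\eta)\mu(x,u)\le\|x-u\|$. Therefore, at every $u\in\O$,
\begin{equation}\label{mu}
\mu(x,u)=(1+o(1))\|x-u\|\quad\mbox{as }x\to u.
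\end{equation}

Since $\O$ is closed, \eqref{mu} shows that $Z:=\{w\in\O\mid\mu(w,u)<\infty\}$ is complete under $\mu$. Fix $x\in Z$ and $\delta>0$. Let $\ell(w)$ be the infimum of $\sum\mu(w_{i-1},w_i)$ over finite chains in $\O$ from $x$ to $w$ with all terms of the sum less than $\delta$. By \eqref{mu}, $\min\{\ell,N\}\in\mathcal L$ for every $N>0$, so $\ell(w)\le\mu(x,w)$. For $w\in Z$, a nearly optimal chain thus contains a point within $\frac12\mu(x,w)+2\delta$ of both $x$ and $w$. A complete metric space with such approximate midpoints is a length space \cite[Theorem~2.4.16]{BBI}. Since the norm length of a path does not exceed its $\mu$-length, $d_\O\le\mu$ on $Z$. Now apply \eqref{mu}.
\end{proof}

In particular, $d_\O$ induces the norm topology on $\O$. Also, if $F\subset\O$ is closed and $x\in\O\setminus F$, then $d_{\O\setminus F}(x,x')=d_\O(x,x')$ for $x'\in\O$ near $x$. For $b\in\O\setminus F$, define the {\it inner ball}
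$$
B_F(b,r):=\{x\in\O\setminus F\mid d_{\O\setminus F}(b,x)<r\}.
$$

\begin{definition}\label{gate}
{\bf(i)} Given $\Gamma\subset\O$, a point $a\in\O\setminus\Gamma$ is an {\sc $\ve$-gate} to $\Gamma$ if
$$
\widehat N^c_\ve(a;\O\setminus\Gamma)\cap K(a)\ne\{0\}.
$$

{\bf(ii)} The set $\O$ is {\sc nonacute} at $\ox$ if for every $\ve\in(0,1)$ there is $\rho>0$ with the following property: whenever $F\subset\O$ is closed, $b\in\O\setminus F$, $\|b-\ox\|<\rho$, and $\inf_{a\in F}d_\O(b,a)<r<\rho$, the set $F$ contains an $\ve$-gate to $B_F(b,r)$.
\end{definition}

In a Hilbert space, a gate is a point at which some tangent direction to $\O$ makes an angle of at least $\arccos\ve$ with $\O\setminus\Gamma$. Being a gate depends only on $\Gamma$ near $a$, and it persists when $\Gamma$ is enlarged within $\O\setminus\{a\}$. For $\ve<1$ it forces $a\in\cl\Gamma$, because $\widehat N^c_\ve(a;\O)\cap K(a)=\{0\}$.

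\section{Neighborhood Conditions Relative to Nearly Radial Sets}\label{sec:nbhd}

In this section and the next, $\O$ is nearly radial, and every mapping $S$ is assumed to have $G$ closed around $(\ox,\oy)$. We use two conditions from \cite{MWY} at a point $(x,y)\in G$:
\begin{gather}
\widehat N^c_\ve\big((x,y);G\big)\cap[K(x)\times\{0\}]=\{(0,0)\},\label{H}\\
\|x^*\|\le\kappa\|y^*\|\quad\mbox{for all }(x^*,y^*)\in\widehat N^c_\ve\big((x,y);G\big)\cap[K(x)\times Y^*].\label{C}
\end{gather}
Note that \eqref{C} implies \eqref{H}. The quantity in the exact bound formula of \cite[Theorem~3.4]{MWY} is
$$
\sigma(S):=\inf\big\{\sqrt{\ve^{-2}-1}\;\big|\;\ve\in(0,1),\ \eqref{H}\mbox{ holds at all points of }G\mbox{ near }(\ox,\oy)\big\},
$$
where $\inf\emptyset=\infty$. We begin with necessity.

\begin{lemma}\label{nec}
If $\kappa>\ilip_\O S(\ox,\oy)$, then for all $(x,y)\in G$ near $(\ox,\oy)$, all $\ve\ge0$, and all $(x^*,y^*)\in\widehat N^c_\ve((x,y);G)$ with $x^*\in K(x)$, we have
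\begin{equation}\label{nec1}
\|x^*\|\le\kappa\|y^*\|+\ve\sqrt{1+\kappa^2}\,\|(x^*,y^*)\|.
\end{equation}
Consequently, $\sigma(S)\le\ilip_\O S(\ox,\oy)$ and $\|D^{c*}_\O S(\ox|\oy)\|\le\ilip_\O S(\ox,\oy)$.
\end{lemma}
\begin{proof}
Let $x^*=Jv$ with $0\ne v\in T(x;\O)$. Choose $x_i\to x$ in $\O$ with $t_i:=\|x_i-x\|>0$ and $(x_i-x)/t_i\to v/\|v\|$. By Lemma~\ref{inner}, there are $y_i\in S(x_i)$ with $\|y_i-y\|\le(\kappa+o(1))t_i$. Then
$$
\big(\|x^*\|-\kappa\|y^*\|+o(1)\big)t_i\le\langle(x^*,y^*),(x_i-x,y_i-y)\rangle\le\big(\ve\sqrt{1+\kappa^2}\,\|(x^*,y^*)\|+o(1)\big)t_i,
$$
which gives \eqref{nec1}. Taking $y^*=0$ yields \eqref{H} for $\ve<(1+\kappa^2)^{-1/2}$. Passing to the limit in \eqref{nec1} along bounded sequences \eqref{seq} with $y_k^*\to y^*$ yields the coderivative estimate.
\end{proof}

We turn to sufficiency. Call $\kappa>0$ {\it admissible} if one of the following holds at all points of $G$ near $(\ox,\oy)$:

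{\bf(A)} condition \eqref{H} with $\ve=(1+\kappa^2)^{-1/2}$;

{\bf(B)} condition \eqref{C} with some fixed $\ve\in(0,1)$, the space $Y$ being Asplund.\\[0.5ex]
For the next three lemmas, fix an admissible $\kappa$, the corresponding $\ve$, and $L>\kappa$. Take $\delta>0$ so small that $G_0:=G\cap[B(\ox,\delta)\times B(\oy,\delta)]$ is closed and the condition in question holds on $G_0$. Fix $y_0\in B(\oy,\delta/4)$ and put
\begin{equation}\label{f}
U:=\{x\in\O\mid\|x-\ox\|<\delta\},\qquad f(x):=\min\{d(y_0;S(x)),\delta/4\}\quad(x\in\O).
\end{equation}

\begin{lemma}\label{calm}
There is $\eta>0$ with the following property. Let $u\in U$ and $\rho>0$ satisfy $\|u-\ox\|+\rho<\delta$, $L\rho\le\delta/2$, and $\theta(w,u)<\eta$ for all $w\in\O$ with $0<\|w-u\|<\rho$. Then
\begin{equation}\label{calm1}
f(u)\le f(x)+L\|x-u\|\quad\mbox{for all }x\in\O\mbox{ with }\|x-u\|<\rho.
\end{equation}
\end{lemma}
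\begin{proof}
In case (A), choose $\eta$ with $(1+L^2)^{-1/2}+2\eta\le\ve$. In case (B), choose it with $4\eta\le\ve$ and $\kappa(L^{-1}+\eta)<1$.

We may assume $f(x)<\delta/4$. It suffices to prove $d(y;S(u))\le L\|x-u\|$ for each $y\in S(x)$ with $\|y-y_0\|<\delta/4$. Apply Ekeland's principle to $(w,e)\mapsto\|w-u\|$ on $G_0$, with the metric given by the norm $\eta\|w\|+L^{-1}\|e\|$. We obtain $(w,e)\in G_0$ that satisfies
\begin{equation}\label{ek}
\|w-u\|+L^{-1}\|e-y\|\le\|x-u\|<\rho
\end{equation}
and minimizes over $G_0$ the function
$$
\psi(w',e'):=\|w'-u\|+\eta\|w'-w\|+L^{-1}\|e'-e\|.
$$
By \eqref{ek}, $\|w-\ox\|<\delta$ and $\|e-\oy\|<\delta$, so $G$ and $G_0$ agree near $(w,e)$. If $w=u$, then \eqref{ek} proves the claim. Suppose that $w\ne u$.

In case (A), take a unit $x^*\in K(w)$ within $\eta$ of $J(u-w)/\|u-w\|$. For $(w+\xi,e+\zeta)\in G$ with $(\xi,\zeta)\to0$, minimality and the differentiability of the norm give
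$$
\langle x^*,\xi\rangle\le L^{-1}\|\zeta\|+(2\eta+o(1))\|\xi\|.
$$
Average this inequality and $\langle x^*,\xi\rangle\le\|\xi\|$ with the weights $L^2/(1+L^2)$ and $1/(1+L^2)$:
$$
\langle x^*,\xi\rangle\le\frac{\|\xi\|+L\|\zeta\|}{1+L^2}+(2\eta+o(1))\|\xi\|\le\Big(\frac1{\sqrt{1+L^2}}+2\eta+o(1)\Big)\|(\xi,\zeta)\|.
$$
Thus $(x^*,0)\in\widehat N^c_\ve((w,e);G)$, contrary to \eqref{H}.

In case (B), the fuzzy sum rule gives $w_1$ arbitrarily close to $w$, a point $(w_2,e_2)\in G_0$ arbitrarily close to $(w,e)$, and $(u^*,y^*)\in\widehat N((w_2,e_2);G)$ such that
$$
\Big\|u^*-\frac{J(u-w_1)}{\|u-w_1\|}\Big\|\le2\eta,\qquad\|y^*\|\le L^{-1}+\eta.
$$
When these points are close enough, the continuity of $J$ and the bound $\theta(w_2,u)<\eta$ provide a unit $x^*\in K(w_2)$ with $\|x^*-u^*\|\le4\eta$. Then $(x^*,y^*)\in\widehat N^c_{4\eta}((w_2,e_2);G)$, and \eqref{C} gives $1\le\kappa(L^{-1}+\eta)$, a contradiction.
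\end{proof}

By near radiality, \eqref{calm1} holds at every $u\in U$ with some $\rho=\rho(u)>0$. In particular, $f$ is lower semicontinuous on $U$. Moreover, for any path $c\colon[0,\ell]\to U$ parametrized by arc length,
\begin{equation}\label{path}
f\circ c\mbox{ is continuous}\ \Longrightarrow\ |f(c(\ell))-f(c(0))|\le L\ell.
\end{equation}
Indeed, by \eqref{calm1} the continuous function $f(c(t))+Lt$ has a nonnegative lower right Dini derivative everywhere on $[0,\ell)$, so it is nondecreasing. The same applies to the reversed path.

It remains to exclude upward jumps of $f$. This is the purpose of gates.

\begin{lemma}\label{cross}
Let $F\subset\O$ be closed, and let $z\in F\cap U$. Suppose that:

{\bf(a)} $f$ is continuous at all points of $\O\setminus F$ near $z$;

{\bf(b)} the restriction $f|_F$ is continuous at $z$;

{\bf(c)} for all small $r>0$ and all $b\in\O\setminus F$ with $d_\O(b,z)<r$, the set $F$ contains an $\ve$-gate to $B_F(b,r)$.\\[0.5ex]
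Then $f$ is continuous at $z$.
\end{lemma}
\begin{proof}
Only upper semicontinuity needs proof, so assume $f(z)<\delta/4$. Take $\tau>0$ with $f(z)+\tau<\delta/4$. Choose $r<\tau/L$ so small that (c) applies, $\O\cap B(z,2r)\subset U$, (a) holds in $B(z,2r)$, and $f<f(z)+\tau$ on $F\cap B(z,2r)$. By Lemma~\ref{inner}, it is enough to show that $f(b)<f(z)+2\tau$ whenever $d_\O(b,z)<r$.

This is clear for $b\in F$. Otherwise, let $a\in F$ be an $\ve$-gate to $\Gamma:=B_F(b,r)$, and let $0\ne x^*\in\widehat N^c_\ve(a;\O\setminus\Gamma)\cap K(a)$. Since $a\in\cl\Gamma\subset B(z,2r)$, there is $y\in S(a)$ with $\|y-y_0\|<f(z)+\tau$. In particular, $(a,y)\in G_0$.

If $G$ were contained in $(\O\setminus\Gamma)\times Y$ near $(a,y)$, then $(x^*,0)$ would violate \eqref{H} at $(a,y)$. Hence $(a,y)$ is a limit of points of $G\cap(\Gamma\times Y)$, and so $f(x')<f(z)+\tau$ for some $x'\in\Gamma$. Join $b$ to $x'$ by a path in $\O\setminus F$ of length less than $r$. This path lies in $B(z,2r)$, so (a) and \eqref{path} give $f(b)\le f(x')+Lr<f(z)+2\tau$.
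\end{proof}

\begin{lemma}\label{baire}
If $\O$ is nonacute at $\ox$ and $\delta$ does not exceed the radius $\rho$ that Definition~{\rm\ref{gate}(ii)} assigns to $\ve$, then $f$ is continuous on $U$.
\end{lemma}
\begin{proof}
Suppose not, and let $F$ be the closure of the set of points of $U$ at which $f$ is discontinuous. The sets
$$
E_n:=\{u\in U\mid f(u)\le f(x)+L\|x-u\|\mbox{ for all }x\in\O\mbox{ with }\|x-u\|<1/n\}
$$
cover $U$ by Lemma~\ref{calm}. They are closed in $U$ because $f$ is lower semicontinuous there, and each $f|_{E_n}$ is locally Lipschitz. Since $F\cap U$ is a nonempty Baire space, there are $n$ and a relatively open set $O\subset U$ with $\emptyset\ne F\cap O\subset E_n$. By the definition of $F$, the set $O$ contains a discontinuity point $z$ of $f$.

Now the assumptions of Lemma~\ref{cross} hold at $z$: (a) by the definition of $F$, (b) by the inclusion $F\cap O\subset E_n$, and (c) by nonacuteness. So $f$ is continuous at $z$, a contradiction.
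\end{proof}

The next lemma shows that both geometric conditions are indispensable, already for $Y=\R$.

\begin{lemma}\label{counter}
There exist closed-graph mappings $S\colon X\rightrightarrows\R$ with $0\in S(x)$ for all $x\in\O$ that have the following properties at $(\ox,\oy)=(\ox,0)$.

{\bf(i)} If $\O$ is not nonacute at $\ox$, one can have $\sigma(S)<\infty$ with $S$ not lower semicontinuous around $(\ox,0)$.

{\bf(ii)} If $\ox$ is not isolated in $\O$, one can have $\ilip_\O S(\ox,0)\le1$ and $\lip_\O S(\ox,0)\ge q(\ox)$.
\end{lemma}
\begin{proof}
In both cases put $S(x):=\emptyset$ for $x\notin\O$.

(i) There are $\ve\in(0,1)$, closed sets $F_k\subset\O$, points $b_k\in\O\setminus F_k$ with $b_k\to\ox$, and radii $r_{k+1}<r_k/2$ such that $\inf_{a\in F_k}d_\O(b_k,a)<r_k$ and $F_k$ contains no $\ve$-gate to $\Gamma_k:=B_{F_k}(b_k,r_k)$. Let $h_k:=r_k-d_{\O\setminus F_k}(b_k,\cdot)$ on $\Gamma_k$ and $h_k:=0$ on $\O\setminus\Gamma_k$. By Lemma~\ref{inner},
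\begin{equation}\label{hk}
|h_k(x')-h_k(x)|\le(1+o(1))\|x'-x\|\quad\mbox{as }x'\to x\in\O\setminus F_k.
\end{equation}
Since $0\le h_k\le r_k$ and $h_k=0$ on $F_k$, the function $h_k$ is lower semicontinuous on $\O$. Hence
$$
S(x):=\{0\}\cup\bigcup_k\,[r_k+h_k(x),2r_k],\qquad x\in\O,
$$
has closed graph.

We verify \eqref{H} with the parameter $\min\{\ve,1/2\}$ at every $(x,y)\in G$. Let $v\in T(x;\O)$ be a unit vector, and let $x_i\to x$ in $\O$ from the direction $v$. If $y=0$, the quotient that defines normality of $(Jv,0)$ tends to $1$ along $(x_i,0)$. Now let $y\in[r_k+h_k(x),2r_k]$. If $x\notin F_k$, use the points $(x_i,\max\{y,r_k+h_k(x_i)\})\in G$. By \eqref{hk}, the lower limit of the quotient along them is at least $1/\sqrt2$. If $x\in F_k$, then $Jv\notin\widehat N^c_\ve(x;\O\setminus\Gamma_k)$, while $(\O\setminus\Gamma_k)\times\{y\}\subset G$. So the upper limit of the quotient exceeds $\ve$. Thus $\sigma(S)<\infty$.

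Take a path in $\O$ from $b_k$ to $F_k$ of length $\ell<r_k$, and let $a_k$ be its first point in $F_k$. At all earlier points $x$ of the path, $h_k(x)\ge r_k-\ell$, so $S(x)$ misses the neighborhood $(2r_{k+1},2r_k-\ell)$ of $r_k$. But $r_k\in S(a_k)$ and $(a_k,r_k)\to(\ox,0)$. Hence lower semicontinuity fails.

(ii) Choose distinct $x_k,u_k\to\ox$ in $\O$ such that $r_k:=d_\O(x_k,u_k)$ satisfies $r_k/\|x_k-u_k\|\to q(\ox)$. By Lemma~\ref{inner}, we may assume $r_{k+1}\le r_k/3<\infty$. Put
$$
S(x):=\{0\}\cup\big\{2r_k+\min\{d_\O(x_k,x),r_k\}\;\big|\;k\in\mathbb N\big\},\qquad x\in\O.
$$
The graph is closed, and $\ilip_\O S(\ox,0)\le1$. Since $2r_k\in S(x_k)$ and $d(2r_k;S(u_k))=r_k$, we get $\lip_\O S(\ox,0)\ge q(\ox)$.
\end{proof}

These lemmas combine into the neighborhood characterization.

\begin{theorem}\label{nbhd}
Let $\O$ be nearly radial, and let $\ox\in\O$.

{\bf(i)} If $\O$ is nonacute at $\ox$, or if $S$ is lower semicontinuous around $(\ox,\oy)$, then
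\begin{equation}\label{exact}
\ilip_\O S(\ox,\oy)=\sigma(S),
\end{equation}
and this number does not exceed any admissible $\kappa$.

{\bf(ii)} Formula \eqref{exact} holds for all mappings $S$ if and only if $\O$ is nonacute at $\ox$.
\end{theorem}
\begin{proof}
(i) Fix an admissible $\kappa$ and $L>\kappa$. For small $\delta$, all the functions $f$ in \eqref{f} are continuous on $U$. In the nonacute case this is Lemma~\ref{baire}. In the other case, lower semicontinuity of $S$ at the points of $G_0$ makes $f$ upper semicontinuous on $U$.

Choose $s>0$ with $3s<\delta$ and $2Ls<\delta/4$. Let $x,u\in\O$ be at inner distance less than $s$ from $\ox$, and let $y_0\in S(x)\cap B(\oy,\delta/4)$. Paths in $\O$ from $x$ to $u$ of length less than $2s$ stay in $U$. Since $f(x)=0$, \eqref{path} gives $f(u)\le Ld_\O(x,u)<\delta/4$, that is, $d(y_0;S(u))\le Ld_\O(x,u)$. Hence $\ilip_\O S(\ox,\oy)\le\kappa$. Case (A) and Lemma~\ref{nec} now give \eqref{exact}.

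(ii) By Lemma~\ref{inner}, a finite inner bound implies lower semicontinuity around the reference point. So the mapping in Lemma~\ref{counter}(i) violates \eqref{exact}.
\end{proof}

\section{Pointbased Characterizations and Their Exact Range of Validity}\label{sec:point}

The passage to the reference point is the compactness argument from the proof of \cite[Theorem~4.5]{MWY}. It does not involve the geometry of $\O$.

\begin{lemma}\label{limit}
We have $\sigma(S)<\infty$ if and only if $S$ is PSNC relative to $\O$ at $(\ox,\oy)$ and $D^{c*}_\O S(\ox|\oy)(0)=\{0\}$.
\end{lemma}
\begin{proof}
Suppose that \eqref{H} holds near $(\ox,\oy)$, and take sequences \eqref{seq} with $\|y_k^*\|\to0$. The upper limit that defines normality of $(x_k^*,0)$ is at most $\ve_k\|(x_k^*,y_k^*)\|+\|y_k^*\|$. Hence, for large $k$,
$$
\ve\|x_k^*\|\le\ve_k\|(x_k^*,y_k^*)\|+\|y_k^*\|.
$$
So $\|x_k^*\|\to0$, which gives both conditions.

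If $\sigma(S)=\infty$, there are sequences \eqref{seq} with $y_k^*=0$ and $\|x_k^*\|=1$. By reflexivity, a subsequence of $x_k^*$ converges weakly to some $x^*\in D^{c*}_\O S(\ox|\oy)(0)$. Either $x^*\ne0$ or the PSNC property fails.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\O\subset X$ be nearly radial, and let $\ox\in\O$. For a Banach space $Y$ and a mapping $S\colon X\rightrightarrows Y$ with $G$ closed around $(\ox,\oy)\in G$, consider the statements:

{\bf(i)} $S$ is Lipschitz-like relative to $\O$ around $(\ox,\oy)$.

{\bf(ii)} $S$ is PSNC relative to $\O$ at $(\ox,\oy)$, and $\|D^{c*}_\O S(\ox|\oy)\|<\infty$.

{\bf(iii)} $S$ is PSNC relative to $\O$ at $(\ox,\oy)$, and $D^{c*}_\O S(\ox|\oy)(0)=\{0\}$.\\[0.5ex]
Then the following properties of $\O$ are equivalent:

{\bf(a)} Statements {\rm(i)--(iii)} are equivalent for all $Y$, $S$ and $\oy$.

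{\bf(b)} Statement {\rm(iii)} implies {\rm(i)} whenever $Y=\R$.

{\bf(c)} $\O$ is quasiconvex and nonacute at $\ox$.\\[0.5ex]
If they hold, then
\begin{equation}\label{bounds}
\|D^{c*}_\O S(\ox|\oy)\|\le\sigma(S)=\ilip_\O S(\ox,\oy)\le\lip_\O S(\ox,\oy)\le q(\ox)\,\sigma(S),
\end{equation}
and the factor $q(\ox)$ cannot be lowered unless $\ox$ is isolated in $\O$. If in addition $\dim X<\infty$ and $Y$ is Asplund, then
\begin{equation}\label{upper}
\sigma(S)\le\|\widetilde D^{c*}_\O S(\ox|\oy)\|.
\end{equation}
\end{theorem}
\begin{proof}
Implication (i)$\Rightarrow$(ii) always holds by Lemmas~\ref{nec} and \ref{limit}, and (ii)$\Rightarrow$(iii) holds by positive homogeneity. Under (c), Lemma~\ref{nec} and Theorem~\ref{nbhd} give \eqref{bounds}, and then Lemma~\ref{limit} gives (iii)$\Rightarrow$(i). So (c)$\Rightarrow$(a)$\Rightarrow$(b).

If (c) fails, one of the mappings in Lemma~\ref{counter} has $\sigma(S)<\infty$ and $\lip_\O S(\ox,0)=\infty$. By Lemma~\ref{limit}, it violates (b). If (c) holds and $\ox$ is not isolated, \eqref{bounds} forces $\sigma(S)=1$ and $\lip_\O S(\ox,0)=q(\ox)$ for the mapping in Lemma~\ref{counter}(ii). This proves sharpness.

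For \eqref{upper}, it suffices by Theorem~\ref{nbhd} to show that every $\kappa>\|\widetilde D^{c*}_\O S(\ox|\oy)\|$ satisfies (B). Otherwise there are sequences \eqref{seq} with $\|x_k^*\|=1$ and $\|y_k^*\|<1/\kappa$. Dual balls of Asplund spaces are weak$^*$ sequentially compact, and $\dim X<\infty$. So along a subsequence $x_k^*\to x^*$ and $y_k^*\rightharpoonup^*y^*$, where $\|x^*\|=1$ and $\|y^*\|\le1/\kappa$. This gives $\|\widetilde D^{c*}_\O S(\ox|\oy)\|\ge\kappa$, a contradiction.
\end{proof}

In the setting of \eqref{upper}, if the two coderivative norms agree (for instance, if $\dim Y<\infty$), their common value is exactly the inner bound. A closed convex set has $q\equiv1$ and is nonacute by Proposition~\ref{test} below with $m=1$. Thus we recover the characterizations and bound formulas of \cite[Theorems~3.4 and 4.5]{MWY}.

Without nonacuteness, one additional condition on the mapping restores the criterion.

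\begin{corollary}
Let $\O$ be nearly radial and quasiconvex at $\ox$. Then {\rm(i)} holds if and only if {\rm(iii)} holds and $S$ is lower semicontinuous around $(\ox,\oy)$. In that case \eqref{bounds} is valid.
\end{corollary}
\begin{proof}
Statement (i) implies (iii) and lower semicontinuity. For the rest, combine Lemmas~\ref{nec} and \ref{limit} with Theorem~\ref{nbhd}(i).
\end{proof}

\section{Angle Conditions and Applications to Structured Constraints}\label{sec:angle}

Definition~\ref{gate} involves all closed subsets $F$ of $\O$. For structured sets, finitely many of them suffice. By a {\it stratification} of a closed set $\O$ we mean closed sets $\emptyset=F_0\subset F_1\subset\dots\subset F_m=\O$ such that, with $M_j:=F_j\setminus F_{j-1}$,
\begin{equation}\label{W}
\theta(w,u)\to0\quad\mbox{as distinct points }w\in\O,\ u\in M_j\mbox{ tend to a point of }M_j.
\end{equation}
This is a weak form of Whitney's condition (b), and it implies that $\O$ is nearly radial.

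\begin{proposition}\label{test}
Let $\O$ have a stratification. Suppose that for every $\ve\in(0,1)$ there is a neighborhood $V$ of $\ox$ with the following property: if $j<m$, $z\in M_j\cap V$ and $s>0$, then $z$ is an $\ve$-gate to $B_{F_j}(b,s)$ for all $b\in\O\setminus F_j$ close enough to $z$. Then $\O$ is nonacute at $\ox$.
\end{proposition}
\begin{proof}
Take any $S$ with $\sigma(S)<\infty$, and use the setting of \eqref{f} with $B(\ox,\delta)\subset V$. We show that every $f$ is continuous on $U$. Then $S$ is lower semicontinuous around $(\ox,\oy)$, and Lemma~\ref{counter}(i) gives the result.

Let $z\in M_j\cap U$. By \eqref{W}, one radius in Lemma~\ref{calm} serves all $u\in M_j$ near $z$. Since $F_j$ and $M_j$ agree near $z$, the restriction $f|_{F_j}$ is Lipschitz near $z$. This proves continuity at $z$ when $j=m$.

For $j<m$ we argue by downward induction, using Lemma~\ref{cross} with $F=F_j$. Only its assumption (c) remains to be checked. Let $r$ be so small that $B(z,2r)\subset V\setminus F_{j-1}$. Join $b$ to $z$ by a path in $\O$ of length $\ell<r$. Its first point $a$ in $F_j$ belongs to $M_j\cap V$. If $b'$ is an earlier point of the path close to $a$, then $a$ is an $\ve$-gate to $B_{F_j}(b',r-\ell)$, and hence to the larger set $B_{F_j}(b,r)$.
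\end{proof}

Now let $X=\R^n$ be Euclidean, and let $\O$ be closed and {\it definable} in an o-minimal structure on the real field, for example semialgebraic. Besides the basic dimension theory of \cite{vdD}, we use three facts. A definable set has a finite definable triangulation compatible with given definable subsets \cite[Chapter~8]{vdD}. It has a finite definable $C^1$ Whitney stratification compatible with them \cite{vdDM}. It is a finite union of sets $P$ on which $d_P(x,u)\le C\|x-u\|$ for some constant $C$ \cite{KP}.

Consider a stratification with definable $F_j$, and let $z\in M_j$. By triangulation, $z$ has a basis of open neighborhoods $O$ such that $(\O\setminus F_j)\cap O$ has finitely many connected components, all definable and adherent to $z$, whose germs at $z$ do not depend on $O$. We call them the {\it branches} at $z$. For a branch $\Gamma$ and $a\in M_j$ near $z$, put
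$$
\alpha(a,\Gamma):=\min_{v\in T(a;\O),\ \|v\|=1}\ \max\{\langle v,w\rangle\mid w\in T(a;\O\setminus\Gamma),\ \|w\|\le1\}.
$$
By compactness of the sphere, $a$ is an $\ve$-gate to $\Gamma$ if and only if $\alpha(a,\Gamma)\le\ve$. Let $\alpha(z)$ be the maximum of $\alpha(z,\Gamma)$ over the branches at $z$, with $\alpha(z):=0$ if there are none. The stratification is {\it adapted} if $\alpha(\cdot,\Gamma)|_{M_j}$ is continuous at $z$ for all $j$, all $z\in M_j$ and all branches $\Gamma$ at $z$.

\begin{theorem}\label{definable}
Every closed definable set $\O\subset\R^n$ has an adapted stratification. For any definable stratification, the condition
\begin{equation}\label{angle}
\lim_{r\downarrow0}\ \sup\{\alpha(z)\mid z\in\O\cap B(\ox,r)\}=0
\end{equation}
implies that $\O$ is nonacute at $\ox$, and for an adapted one the converse is also true. Thus, given an adapted stratification, the criterion in Theorem~{\rm\ref{main}(a)} holds if and only if $q(\ox)<\infty$ and \eqref{angle} is satisfied.
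\end{theorem}
\begin{proof}
{\it Existence.} Put $F_{n+1}:=\O$, and suppose that a closed definable set $F_j$ with $\dim F_j<j$ has been constructed. Take a Whitney stratification and a triangulation of $\O$ compatible with $F_j$. Let $N$ be the union of the strata and open simplices in $F_j$ of dimension less than $j-1$, together with the frontiers of those of dimension $j-1$. Near each point of $F_j\setminus\cl N$, the set $F_j$ coincides with one stratum. There \eqref{W} follows from Whitney's condition (b) when $w$ lies in another stratum, and from $C^1$ smoothness when it lies in the same one.

For each open $(j-1)$-simplex $\tau\subset F_j$, let $\Gamma_i$ be the components of the open star of $\tau$ with $\tau$ removed. The complex is locally a product along $\tau$, so the germs of the $\Gamma_i$ are the branches at every point of $\tau$. The functions $\alpha(\cdot,\Gamma_i)$ on $\tau$ are definable, hence continuous outside a definable set of dimension less than $j-1$. Add these sets to $N$ and put $F_{j-1}:=\cl N$. Then $\dim F_{j-1}<j-1$, and downward induction gives an adapted stratification.

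{\it Sufficiency.} Let $\Gamma$ be a branch at $z\in M_j$. Write $\Gamma=P_1\cup\dots\cup P_l$ with $d_{P_i}(x,u)\le C\|x-u\|$ on $P_i$. This inequality passes to $\Gamma\cap\cl P_i$ by concatenating paths along rapidly convergent sequences. So we may take the $P_i$ closed in $\Gamma$. For a small basic neighborhood $O$, the set $\Gamma\cap O$ is connected. Any two of its points are therefore linked by a chain in $\Gamma\cap O$ with at most $l$ steps, each step having both ends in one $P_i$. Thus their inner distance in $\Gamma$ is at most $lC\operatorname{diam}O$.

Given $s>0$, it follows that for small $O$ each $b\in(\O\setminus F_j)\cap O$ lies in a branch $\Gamma$ with $\Gamma\cap O\subset B_{F_j}(b,s)$. If $\alpha(z)\le\ve$, then $z$ is an $\ve$-gate to this inner ball. So \eqref{angle} allows us to apply Proposition~\ref{test}.

{\it Necessity.} Let $\O$ be nonacute at $\ox$, and take $\ve$ and $\rho$ as in Definition~\ref{gate}(ii). Let $z\in M_j$ with $\|z-\ox\|<\rho$, and let $\Gamma$ be a branch at $z$. For small $r$, choose $b\in\Gamma$ with $d_\O(b,z)<r$. The connected set $B_{F_j}(b,r)\subset B(z,2r)$ lies in $\Gamma$. Hence some $a\in M_j\cap B(z,2r)$ is an $\ve$-gate to $\Gamma$, that is, $\alpha(a,\Gamma)\le\ve$. Letting $r\downarrow0$ and using adaptedness, we get $\alpha(z,\Gamma)\le\ve$.
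\end{proof}

\begin{example}\label{ex:rays}
{\rm Let $\O\subset\R^2$ consist of two rays from the origin at an angle $\phi\in(0,\pi]$. Then $q(0)=1/\sin(\phi/2)$. The stratification $F_1=\{0\}$, $F_2=\O$ is adapted, and $\alpha(0)=\max\{\cos\phi,0\}$. So the criterion holds at the origin exactly when $\phi\ge\pi/2$. For $\phi<\pi/2$, let $S(x)=\{0\}$ on one closed ray and $S(x)=\emptyset$ elsewhere. This mapping satisfies \eqref{H} for $\ve<\cos\phi$, but it is not Lipschitz-like relative to $\O$ around $(0,0)$.}
\end{example}

We finish with three families of sets that are in general not Clarke regular. Quasiconvexity of the second family is known \cite{KPR}; we include a short proof for completeness.

\begin{corollary}\label{applic}
Each of the following sets is nearly radial, and it is quasiconvex and nonacute at all of its points. Hence the criterion and the bounds of Theorem~{\rm\ref{main}} hold on it.

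{\bf(i)} Any closed set $\O\subset\ell_p$, $1<p<\infty$, of vectors with at most $k$ nonzero coordinates that is invariant under multiplying coordinates by nonnegative numbers. Here $q\le2^{1-1/p}$.

{\bf(ii)} The set of real $n_1\times n_2$ matrices of rank at most $k<\min\{n_1,n_2\}$, with the Frobenius norm. Here $q\le\sqrt2$.

{\bf(iii)} The graph of a definable nonexpansive mapping $g\colon\R^n\to\R^{n'}$, or of a definable maximal monotone operator on $\R^n$. Here $q\le\sqrt2$.
\end{corollary}
\begin{proof}
(i) Let $F_j$ consist of the points of $\O$ with fewer than $j$ nonzero coordinates, and let $z\in M_j$ have support $I$. Points $w\in\O$ and $u\in M_j$ near $z$ have the signs of $z$ on $I$, and $u$ has support $I$. So $[w,u]\subset\O$, and \eqref{W} holds.

Given $s>0$, take $0<t<s/4$ smaller than all $|z_i|$ with $i\in I$. Any $b\in\O\setminus F_j$ with $\|b-z\|<t$ has $b_i\ne0$ for some $i\notin I$. Put
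$$
v:=(\operatorname{sign}b_i)e_i\in T(z;\O),\qquad\Gamma:=\{x\in\O\mid\|x-z\|<t,\ x_ib_i>0\}.
$$
Each point of $\Gamma$, including $b$, is joined to $z+tv$ by a segment in $\O\setminus F_j$ of length less than $2t$. Hence $\Gamma\subset B_{F_j}(b,s)$. Also $\langle Jv,x-z\rangle=(\operatorname{sign}b_i)x_i\le0$ for $x\in\O\setminus\Gamma$ near $z$. So $z$ is a $0$-gate to $\Gamma$, and Proposition~\ref{test} applies.

For $x,u\in\O$, let $w_i$ be the point of the interval with endpoints $x_i,u_i$ that is nearest to $0$. The segments $[x,w]$ and $[w,u]$ lie in $\O$, and $\|x-w\|^p+\|w-u\|^p\le\|x-u\|^p$. This gives the bound on $q$.

(ii) Let $F_j$ consist of the matrices of rank less than $j$, for $j\le k+1$. Let $P$ and $Q$ be the orthogonal projectors onto the column and row spaces of $w\in\O$. Every $h$ with $(I-P)h(I-Q)=0$ is tangent at $w$ to the manifold of matrices of the same rank, so $h\in T(w;\O)$. With $u^+$ denoting the pseudoinverse, the identity $u=uu^+u$ gives
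$$
(I-P)(u-w)(I-Q)=(I-P)(u-w)u^+(u-w)(I-Q).
$$
Since $u^+$ is locally bounded on $M_j$, the right-hand side is $O(\|u-w\|^2)$. This proves \eqref{W}.

Let $z$ have rank $i<k$. In suitable orthonormal bases, $z$ is block diagonal, with an invertible $i\times i$ block and a zero block of size at least $2\times2$. Taking the Schur complement as a coordinate identifies $\O\setminus F_{i+1}$ near $z$ with the product of a ball and the set of small nonzero matrices of rank at most $k-i$. The latter set is connected: shrinking singular values joins each such matrix to one of rank one, and the rank-one matrices of a given norm form a continuous image of a product of two connected spheres. So there is one branch $\Gamma$, and $T(z;\O\setminus\Gamma)$ consists of the matrices with zero lower right block. A unit rank-one matrix supported in that block is tangent to $\O$ and orthogonal to all of them. Thus $\alpha\equiv0$, and Theorem~\ref{definable} applies.

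For $x,u\in\O$, let $w$ be obtained by projecting the columns of $x$ orthogonally onto the column space of $u$. Then $[x,w]\cup[w,u]\subset\O$ and $\|x-w\|^2+\|w-u\|^2=\|x-u\|^2$. So $q\le\sqrt2$.

(iii) By Minty's theorem \cite{Mi}, the isometry $(x,x^*)\mapsto(x+x^*,x-x^*)/\sqrt2$ carries a maximal monotone graph onto the graph of a nonexpansive mapping defined on $\R^n$. So let $\O=\gph g$. Lifting segments gives $q\le\sqrt2$.

Take a definable Whitney stratification of $\O$, and let $F_j$ be the union of the strata of dimension less than $j$. Then \eqref{W} holds. Let $z$ lie in a stratum $M$ of dimension $i<n$ with tangent space $E$ at $z$. Whitney's condition (a) places $E$ in the inner limit of $T(x;\O)$ as $x\to z$ in $\O$. This inner limit is the Clarke tangent cone \cite[Theorem~6.26]{RW}, and therefore
\begin{equation}\label{shift}
T(z;\O)+E\subset T(z;\O).
\end{equation}
The projection $\pi$ onto $\R^n$ maps $\O$ homeomorphically onto $\R^n$ and maps $T(z;\O)$ onto $\R^n$. Every $(\xi,\zeta)\in T(z;\O)$ satisfies $\|\zeta\|\le\|\xi\|$. In particular, $\pi(M)$ is a $C^1$ manifold with tangent space $\pi(E)$ at $\pi(z)$.

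Take a unit vector $\nu\perp\pi(E)$ and a tangent vector $(\nu,\zeta_0)\in T(z;\O)$. Let $P$ be the orthogonal projector onto $E^\perp$. Since $(\nu,0)\in E^\perp$, the vector
$$
v:=P(\nu,\zeta_0)=(\nu,0)+P(0,\zeta_0)
$$
is a sum of two orthogonal terms. So $v\ne0$, and $v\in T(z;\O)$ by \eqref{shift}.

If $i\le n-2$, there is one branch $\Gamma$, and $T(z;\O\setminus\Gamma)=E$ is orthogonal to $v$. If $i=n-1$, there are two branches, lying over the two sides of $\pi(M)$. Given one of them, $\Gamma$, choose $\nu$ pointing to its side. Each $w\in T(z;\O\setminus\Gamma)$ has $\langle\pi(w),\nu\rangle\le0$. By \eqref{shift}, $w$ is congruent modulo $E$ to a tangent vector $(-t\nu,\zeta)$ with $t\ge0$, so $\|\zeta\|\le t$. Hence
$$
\langle v,w\rangle=-t+\langle P(0,\zeta_0),(0,\zeta)\rangle\le-t+\|\zeta_0\|\,\|\zeta\|\le0.
$$
Thus $\alpha\equiv0$, and Theorem~\ref{definable} completes the proof.
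\end{proof}

Applied to normal cone mappings, part (iii) covers the complementarity sets $\{(a,b)\in C\times C\mid\langle a,b\rangle=0\}$, where $C$ is the nonnegative orthant, a second-order cone, or the cone of positive semidefinite matrices.

\section{Concluding Remarks}\label{sec:conc}

Among nearly radial sets, the convexity assumption in the stability criteria of \cite{MWY} can be replaced by two conditions that are together necessary and sufficient. Nonacuteness makes the dual quantity $\sigma(S)$ equal to the Lipschitzian bound in the inner metric. Quasiconvexity converts this into a bound in the norm, with the optimal factor $q(\ox)$.

We have not characterized the arbitrary closed sets on which the criterion holds. Near radiality is used in Lemmas~\ref{inner} and \ref{calm}, and we do not claim that it is necessary. Some Clarke regular sets lack it \cite{LP}. It also remains to be seen whether the sum and chain rules of \cite{MWY} extend to nonacute sets.

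\end{document}
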